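# Totally Unimodular Matrices That Are Hard to Round at Most Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doerr proved that for a totally unimodular $m\times n$ matrix $A$, $m\ge2$, every $p\in[0,1]^n$ has a rounding $z\in\{0,1\}^n$ with $\|A(p-z)\|_\infty\le 1-\max\{\frac1{n+1},\frac1m\}$. We determine how far this can be improved if only most $p$ have to be rounded well.

We construct incidence matrices of bipartite graphs with $m$ edges for which all but a vanishing fraction of the cube needs error $1-O(\sqrt{\log m/m})$. Up to the implied constant, no totally unimodular matrix is worse. For uniformly random $p$ and $m,n\ge2$, the largest expected optimal error of a totally unimodular $m\times n$ matrix is
$$1-\Theta\Big(\max\Big\{\frac{\log n}{n},\sqrt{\frac{\log m}{m}}\Big\}\Big).$$
In terms of $n$ alone the maximum is exactly $1-H_{n+1}/(n+1)$, where $H_k$ is the $k$-th harmonic number. We characterize the matrices attaining it.

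## 1 Introduction and Results

**1.1 Worst Points and Typical Points.** For $A\in\mathbb R^{m\times n}$ and $p\in[0,1]^n$, the optimal error in the lattice approximation problem is
$$\operatorname{lindisc}(A,p):=\min_{z\in\{0,1\}^n}\|A(p-z)\|_\infty .$$
Its maximum over $p$ is the *linear discrepancy* $\operatorname{lindisc}(A)$. We study *totally unimodular* matrices, that is, those whose minors all lie in $\{-1,0,1\}$. Doerr [Doe01] gave an efficient algorithm finding optimal roundings for them, and he settled the worst case.

THEOREM 1.1. (DOERR) *A totally unimodular $m\times n$ matrix with $m\ge2$ has linear discrepancy at most $1-\max\{\frac1{n+1},\frac1m\}$.*

Equality holds for the identity matrix with a row of ones appended. This matrix, however, is easy to round at most points. For random $p$, round each coordinate to the nearer integer, and then repair the last row by reversing about $\sqrt n$ coordinates that are close to $\frac12$. The error is $\frac12+o(1)$ with high probability. In fact, Doerr shows that every extremal $(n+1)\times n$ matrix attains the bound at only two points.

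This raises the question whether Theorem 1.1 becomes much stronger once a small part of the cube is discarded. We keep the matrix adversarial and choose $p$ uniformly from $[0,1]^n$.

**1.2 Previous Results.** Lovász, Spencer and Vesztergombi [LSV86] bounded the linear discrepancy of any matrix by its hereditary discrepancy. For totally unimodular matrices this gives the bound $1$. The bound $1-\frac1{n+1}$ was found by Knuth [Knu95] for two-way rounding. Independently of Doerr, Bohman and Holzman [BH05] proved it for hypergraphs of hereditary discrepancy one. For general matrices the linear discrepancy is hard to compute [LN20, Man21]. All these results concern the worst $p$.

Probabilistic work on linear discrepancy has mostly treated random matrices, see [CV14, BDM22]. For a fixed lattice, a random point is at distance at least half the covering radius with probability at least $\frac12$ [GMR05], see also [HLR09]. A factor of two is too coarse here, since we are interested in the difference $1-\operatorname{lindisc}(A,p)$.

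The closest earlier result is Lemma 4.1 of [Doe01]. Let $e(Ap,d)$ be the sum of the distances to $\mathbb Z$ of those entries of $Ap$ that are less than $d$ away from $\mathbb Z$. The lemma says that $e(Ap,d)<1$ implies $\operatorname{lindisc}(A,p)\le1-d$, for $d\le\frac12$.

Suppose that the $m$ rows are pairwise linearly independent and $p$ is random. Then $e(Ap,d)$ is a sum of pairwise independent terms (Lemma 2.1 below), with mean $md^2$ and variance at most $md^3$. So for typical $p$ the lemma applies up to $d=(1+o(1))/\sqrt m$ and no further. We show that this is never the true order. We know of no earlier sharp bounds for random $p$ over the class of totally unimodular matrices.

**1.3 Our Contribution.** Our examples are $0,1$ matrices with only two ones in each row.

THEOREM 1.2. *There is a constant $C$ with the following property. For all $0<d\le\frac16$ and $k\ge\ln(1/d)$ there is a bipartite graph with at most $Ck/d$ vertices and at most $Ck/d^2$ edges whose edge–vertex incidence matrix $A$ satisfies*
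$$\Pr[\operatorname{lindisc}(A,p)\le1-d]\le e^{-k}.$$

These matrices are totally unimodular. For $k=\ln(1/d)$, all but a $d$-fraction of the cube needs error more than $1-d$, although there are only $O(d^{-2}\ln\frac1d)$ rows and $O(d^{-1}\ln\frac1d)$ columns. The next two theorems show that both numbers are optimal up to constants, as is the exponent in Theorem 1.2.

THEOREM 1.3. *There are constants $c,C>0$ such that every totally unimodular matrix $A$ with $m\ge2$ rows satisfies*

(i) $\Pr[\operatorname{lindisc}(A,p)\le1-d]\ge\exp(-10md^2)$ *for all* $0<d\le\frac16$,

(ii) $\Pr\big[\operatorname{lindisc}(A,p)\le1-c\sqrt{\ln m/m}\,\big]\ge1-Cm^{-c}$.

Thus, once $md^2$ exceeds a sufficiently large multiple of $\ln(1/d)$, the least possible volume of the set of points that can be rounded with error at most $1-d$ is $\exp(-\Theta(md^2))$. Part (ii) is the hardest result of the paper. Its proof uses Seymour's decomposition theorem, though only to count totally unimodular matrices.

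In terms of the number of columns we obtain an exact answer. Let $L_n$ be the length of the longest piece when $[0,1]$ is cut at $n$ independent uniform points.

THEOREM 1.4. *Let $A$ be totally unimodular with $n$ columns. Then $\Pr[\operatorname{lindisc}(A,p)\le1-d]\ge\Pr[L_n\ge d]$ for all $d$, and*
$$\mathbb E\operatorname{lindisc}(A,p)\le1-\frac{H_{n+1}}{n+1}.$$
*Equality holds in the last bound if and only if $A$ has $\binom{n+1}2$ non-zero, pairwise linearly independent rows. In that case $\operatorname{lindisc}(A,p)$ is distributed as $1-L_n$.*

The incidence matrix of all intervals of $[n]$ is such a matrix. Together, the three theorems give the average-case counterpart of Theorem 1.1.

COROLLARY 1.1. *For $m,n\ge2$, the minimum of $1-\mathbb E\operatorname{lindisc}(A,p)$ over all totally unimodular $m\times n$ matrices is*
$$\Theta\Big(\max\Big\{\frac{\ln n}{n},\sqrt{\frac{\ln m}{m}}\Big\}\Big).$$

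So passing from worst to typical points gains a logarithm in terms of $n$, but more than a square root in terms of $m$. We do not determine the best constant in the second term.

## 2 Definitions and Notation

We write $\{x\}=x-\lfloor x\rfloor$ and apply this notation to vectors coordinatewise. From now on $A$ is totally unimodular. Deleting zero rows, and rows that repeat another one up to sign, does not change $\operatorname{lindisc}(A,p)$. We assume that this has been done and denote the set of remaining rows by $\mathcal A$. Thus $|\mathcal A|\le m$.

Let $\tilde A$ be $A$ with the $n$ unit rows appended. It is again totally unimodular. For $x\in[0,1]^n$ put
$$Q(x):=\{y\in\mathbb R^n\mid\lfloor\tilde Ax\rfloor\le\tilde Ay\le\lceil\tilde Ax\rceil\}.$$
We use four classical facts, all of which can be found in [Sch86].

- *Hoffman and Kruskal.* The polytope $Q(x)$ has integral vertices.
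- *Baum and Trotter.* If $M\in\mathbb N$ and $u\in\{0,\dots,M\}^n$, then $u$ is a sum of $M$ integral points of $Q(u/M)$.
- *Ghouila-Houri.* For each $s\in\{0,1\}^n$ there is a $\chi(s)\in\mathbb Z^n$ with $\chi(s)\equiv s\pmod2$ and $\|\tilde A\chi(s)\|_\infty\le1$.
- *Heller.* A totally unimodular matrix with $r$ rows has at most $\binom{r+1}2$ non-zero, pairwise linearly independent columns. In particular, it has at most this many distinct non-zero columns modulo $2$.

LEMMA 2.1. *A set $B\subseteq\mathcal A$ is linearly independent over $\mathbb R$ if and only if it is so modulo $2$. For such a set the following hold.*

(i) *If $u$ is uniform in $\{0,\dots,M-1\}^n$, the numbers $b\cdot u$, $b\in B$, are independent and uniform modulo $M$. Likewise, the numbers $b\cdot p$ are independent and uniform modulo $1$.*

(ii) *If some rows of $A$ are written as real linear combinations of $B$, the matrix of coefficients is totally unimodular.*

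*Proof.* A minor of $A$ is non-zero if and only if it is odd. This gives the first claim. If $B$ is independent, then some set $J$ of $|B|$ columns gives a submatrix of $B$ with determinant $\pm1$. Conditioning on the coordinates outside $J$ proves (i). By Cramer's rule, each minor of the matrix in (ii) is, up to sign, the determinant of $|B|$ rows of $A$ restricted to $J$. ∎

In particular, the rows in $\mathcal A$ are distinct and non-zero modulo $2$. For $Y\subseteq\mathcal A$ we write $\sigma(Y)$ for the sum and $\langle Y\rangle$ for the span of $Y$, both taken in $\mathbb F_2^n$.

## 3 The Examples

**3.1 An obstruction.** Let $A$ be the edge–vertex incidence matrix of a bipartite graph. Place each vertex $v$ on the circle $\mathbb R/\mathbb Z$, at $\theta_v:=p_v$ if $v$ is on the left side and at $\theta_v:=-p_v$ otherwise.

LEMMA 3.1. *Let $0<d<1$. Suppose there is a closed walk $v_0,\dots,v_r=v_0$, $r\ge1$, with $0<\{\theta_{v_{i+1}}-\theta_{v_i}\}<d$ for all $i$. Then $\operatorname{lindisc}(A,p)>1-d$.*

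*Proof.* Let $z$ be integral. Put $x_v:=p_v-z_v$ on the left side and $x_v:=z_v-p_v$ on the right side. Then $x_v\equiv\theta_v\pmod1$, and the error on an edge $vw$ is $|x_v-x_w|$. The differences $x_{v_{i+1}}-x_{v_i}$ sum to zero, so one of them is not positive. It is congruent modulo $1$ to a number in $(0,d)$, and hence less than $d-1$. ∎

**3.2 The construction.** A complete bipartite graph with $O(k/d)$ vertices would contain such a walk with the required probability, but it has about $k^2/d^2$ edges. Blowing up an expander saves a factor of $k$.

*Proof.* [of Theorem 1.2] Set $T:=2\lceil1/d\rceil$ and $h:=\lceil k+\ln T\rceil$. Then $2/d\le T\le3/d$ and $h\le4k$.

There is a bipartite graph $G_0$ with $h$ vertices on each side and at most $32h$ edges in which any two sets of at least $h/4$ vertices on opposite sides are joined by an edge. This is the standard random construction. If we draw $32h$ edges independently, they miss a given pair of sets with probability at most $(15/16)^{32h}\le e^{-2h}$, and there are at most $4^h$ pairs. Consequently, any set of at least $h/4$ vertices on one side has more than $3h/4$ neighbours.

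Replace each vertex of $G_0$ by a *class* of $4T$ vertices, and each edge by the complete bipartite graph between the two classes. The resulting graph $G$ has $8hT=O(k/d)$ vertices and at most $512hT^2=O(k/d^2)$ edges.

Divide the circle into the arcs $J_t:=[t/T,(t+1)/T)$, with $t$ taken modulo $T$. Assign the left side of $G$ to even $t$ and the right side to odd $t$. A class *misses* $J_t$ if none of its vertices is placed in $J_t$. This happens with probability $(1-1/T)^{4T}\le e^{-4}$, independently for different classes. Hence the probability that at least $h/2$ classes of the assigned side miss $J_t$ is at most $2^he^{-2h}\le e^{-h}$. With probability at least $1-Te^{-h}\ge1-e^{-k}$ this happens for no $t$. Fix such a $p$.

Let $S_0$ be the set of left classes that meet $J_0$. Let $S_{t+1}$ be the set of classes that meet $J_{t+1}$ and are adjacent in $G_0$ to a class in $S_t$. We have $|S_0|>h/2$, and $|S_t|\ge h/4$ implies $|S_{t+1}|>3h/4-h/2=h/4$. So no $S_t$ is empty.

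It follows that $G$ has arbitrarily long walks $v_0,v_1,\dots$ with $\theta_{v_t}\in J_t$. Each step advances on the circle by an amount in $(0,2/T)\subseteq(0,d)$. A sufficiently long walk repeats a vertex, and Lemma 3.1 applies. ∎

## 4 Approximability of Random Points

We generate $p$ by perturbing a random point of the grid $\frac1M\mathbb Z^n$. The perturbation reverses one step of the digit-by-digit rounding of [LSV86].

Fix an integer $M\ge3$. Let $u\in\{0,\dots,M-1\}^n$, $s\in\{0,1\}^n$ and $v\in[0,1)^n$ be independent and uniform. Let $z(v)$ be the lexicographically first integral point of $Q(v)$. Put
$$x:=\frac uM+\frac{\chi(s)+v-z(v)}{2M},\qquad p:=\{x\}.$$
For fixed $v$, the vector $2u+\chi(s)-z(v)$ runs exactly once through all classes of $\mathbb Z^n$ modulo $2M$. Hence $2Mx$ is uniform modulo $2M$, and $p$ is uniform in the cube.

For each $u$ fix a decomposition $u=z_1+\dots+z_M$ into integral points of $Q(u/M)$. Define
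$$R(u):=\{a\in\mathcal A\mid a\cdot u\equiv\pm1\ (\mathrm{mod}\ M)\},$$
$$X_i:=\{a\in\mathcal A\mid |a\cdot(u/M-z_i)|=1-\tfrac1M\}.$$
If $a\cdot u\equiv j\pmod M$ with $0\le j<M$, then $j$ of the points $z_i$ have error $1-j/M$ in row $a$, and the other $M-j$ have error $j/M$. Therefore the sets $X_1,\dots,X_M$ partition $R(u)$. They depend on $u$ only.

LEMMA 4.1. *Let $p\in(0,1)^n$. If there is an $i$ such that $a\cdot s$ is even for all $a\in X_i$, then $\operatorname{lindisc}(A,p)\le1-\frac1{2M}$.*

*Proof.* We have $\|\tilde A(x-u/M)\|_\infty\le\frac1M$. For $a\in\mathcal A\setminus X_i$ this gives $|a\cdot(x-z_i)|\le1-\frac2M+\frac1M$.

For $a\in X_i$, the number $a\cdot\chi(s)$ is even and at most $1$ in absolute value, so it is zero. Hence $|a\cdot(x-z_i)|\le1-\frac1M+\frac1{2M}$.

Finally, the unit rows give $\|x-z_i\|_\infty\le1-\frac1M+\frac1M=1$. The integral vector $z:=z_i-\lfloor x\rfloor$ satisfies $p-z=x-z_i$. As $p\in(0,1)^n$, it lies in $\{0,1\}^n$. ∎

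*Proof.* [of Theorem 1.3 (i)] Take $M:=\lfloor\frac1{2d}\rfloor$. Then $M\ge3$ and $M\ge\frac3{8d}$. Given $u$, some $X_i$ has at most $|R(u)|/M$ elements. The random vector $s$ satisfies the condition of Lemma 4.1 for this $i$ with probability at least $2^{-|R(u)|/M}$. Since $\mathbb E|R(u)|\le2m/M$, Jensen's inequality gives
$$\Pr[\operatorname{lindisc}(A,p)\le1-d]\ge2^{-2m/M^2}\ge\exp(-10md^2).\qquad∎$$

## 5 The Logarithmic Refinement

The last proof used only one of the $M$ candidates $z_i$. To prove Theorem 1.3 (ii) we show that their chances of success are nearly pairwise independent. This could fail if some non-zero vector lay in many of the spaces $\langle X_i\rangle$.

We exclude this in two steps. Lemma 5.2 shows that short sums of rows from $R(u)$ are unlikely to be non-zero elements of a fixed small subspace. Lemma 5.3 confines all troublesome vectors to such a subspace.

**5.1 Counting matrices.** The following crude estimate is a routine consequence of Seymour's theorem. We claim no novelty for it.

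LEMMA 5.1. *There is a constant $c_0\ge1$ such that for all $h\ge1$ there are at most $(2h)^{c_0h}$ totally unimodular $h\times h$ matrices.*

*Proof.* By a theorem of Camion (see [Oxl11, Section 10.1]), the support of a totally unimodular matrix $D$ determines $D$ up to multiplying rows and columns by $-1$. The support, in turn, is determined by the regular matroid on $[2h]$ represented by $[I\mid D]$. So it suffices to describe each regular matroid on $[N]$, $N\ge2$, by $O(N\log N)$ bits.

By [Sey80], a regular matroid on $N$ elements is graphic, cographic, a copy of the ten-element matroid $R_{10}$, or a 1-, 2- or 3-sum of two regular matroids. In the last case the summands share at most three new elements and determine the sum. Their sizes satisfy $N_1,N_2<N$ and $N_1+N_2\le N+6$.

Decompose repeatedly, but leave pieces with at most seven elements undivided. For $N\ge8$ the size conditions imply
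$$\max\{1,N_1-6\}+\max\{1,N_2-6\}\le N-6.$$
By induction we end with at most $\max\{1,N-6\}$ pieces. They use at most $4N$ labels and have total size at most $7N$. A piece with $j$ elements is given by an edge-labelled graph or has bounded size, so it takes $O(j\log N)$ bits. The decomposition tree takes $O(N)$ bits. ∎

**5.2 Short sums in a fixed subspace.** For a linearly independent set $B\subseteq\mathcal A$ and an integer $\ell\ge0$, let $\mathcal E(B,\ell)$ be the set of all $u$ such that
$$\sigma(Y)\in\langle B\rangle\setminus\{0\}\quad\text{for some }Y\subseteq R(u)\text{ with }|Y|\le\ell.$$
A union bound over $\langle B\rangle$ would lose a factor exponential in $|B|$. We show that a polynomial factor suffices, since otherwise we could build too many totally unimodular matrices.

LEMMA 5.2. *If $|B|\le h$ and $h,\ell\ge1$, then*
$$\Pr[\mathcal E(B,\ell)]\le\frac{6\ell}{M}\big(2h\,\ell^{\log_2\ell}\big)^{c_0}.$$

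*Proof.* Let $\pi_\ell(h)$ be the maximum of $\Pr[\mathcal E(B,\ell)]$ over all independent $B$ with $|B|\le h$. Clearly $\pi_0(h)=0$. We show that
$$\pi_\ell(h)\le\pi_{\lfloor\ell/2\rfloor}(\ell h)+\frac{3\ell}{M}(2h)^{c_0}.\tag{5.1}$$
The lemma follows by iteration. In step $j=0,\dots,\lfloor\log_2\ell\rfloor$ the two parameters are at most $\ell/2^j$ and $h\ell^j$.

Fix $B$. We may assume $B\ne\emptyset$ and, as the right side of (5.1) is monotone in $h$, that $|B|=h$.

For each $u\in\mathcal E(B,\ell)$ fix a witness $Y=Y(u)$ of least size. No non-empty proper subset of $Y$ has its sum in $\langle B\rangle$, for otherwise this subset or its complement in $Y$ would be a smaller witness. Fix a row $a(u)\in Y$ and put $Y'(u):=Y\setminus\{a(u)\}$. Then $Y$ is independent, $Y'(u)$ is disjoint from $B$, and $B\cup Y'(u)$ is independent and spans $a(u)$. By Lemma 2.1 we have, over the reals,
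$$a(u)=\sum_{b\in B}f_b(u)\,b+\sum_{y\in Y'(u)}g_y(u)\,y\tag{5.2}$$
with all coefficients in $\{-1,0,1\}$. The vector $f(u)=(f_b(u))_{b\in B}$ is non-zero because $Y$ is independent.

Since $Y\subseteq R(u)$, equation (5.2) shows that $\sum_bf_b(u)\,b\cdot u$ is congruent modulo $M$ to an integer in $[-\ell,\ell]$. On the other hand, for a fixed non-zero $f\in\{-1,0,1\}^B$ the number $\sum_bf_b\,b\cdot u$ is uniform modulo $M$. Hence
$$\Pr[u\in\mathcal E(B,\ell)\text{ and }f(u)=f]\le\frac{3\ell}M.\tag{5.3}$$

Put $\delta:=\Pr[\mathcal E(B,\ell)]-\pi_{\lfloor\ell/2\rfloor}(\ell h)$, and assume $\delta>0$. Starting from $B_0:=B$, choose for $j=1,\dots,h$ some
$$u_j\in\mathcal E(B,\ell)\setminus\mathcal E(B_{j-1},\lfloor\ell/2\rfloor)$$
and set $B_j:=B_{j-1}\cup Y'(u_j)$. Note that $|B_j|\le\ell h$.

We claim that each $B_j$ is independent. If $B_j$ is the first one that is not, then $\sigma(Z)\in\langle B_{j-1}\rangle$ for some non-empty $Z\subseteq Y'(u_j)$. The non-empty set $Y(u_j)\setminus Z$ then has its sum in $\langle B_{j-1}\rangle$ as well. Both sums are non-zero, since $Y(u_j)$ is independent. One of the two sets has at most $\lfloor\ell/2\rfloor$ elements. This contradicts the choice of $u_j$.

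Whatever the earlier choices were, the admissible $u_j$ therefore have probability at least $\delta$. By (5.3) they yield at least $\delta M/(3\ell)$ different vectors $f(u_j)$. So the procedure can produce at least $(\delta M/(3\ell))^h$ different $h\times h$ matrices with rows $f(u_1),\dots,f(u_h)$.

By (5.2), each of them is a submatrix of the coefficient matrix of $a(u_1),\dots,a(u_h)$ with respect to $B_h$. It is thus totally unimodular by Lemma 2.1 (ii). Lemma 5.1 gives $\delta M/(3\ell)\le(2h)^{c_0}$, which is (5.1). ∎

**5.3 Popular vectors.** We now fix the parameters
$$\varepsilon:=\frac1{10c_0},\qquad M:=\bigg\lceil\sqrt{\frac{40m}{\varepsilon\ln m}}\bigg\rceil,\qquad K:=\Big\lceil\frac{6m}{M^2}\Big\rceil,\qquad\tau:=M^{1-\varepsilon}.$$
For the rest of this section $m$ is sufficiently large, and all asymptotic estimates are uniform in $A$. We have $m=M^{2+o(1)}$ and
$$2^K\le2m^{0.15\varepsilon}\le M^{\varepsilon/2}.$$
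Given $u$, call $w\in\mathbb F_2^n\setminus\{0\}$ *popular* if there are at least $\tau$ pairwise disjoint sets $Y\subseteq R(u)$ with $|Y|\le K$ and $\sigma(Y)=w$.

LEMMA 5.3. *There is a subspace $V\subseteq\mathbb F_2^n$ of dimension at most $M^{4\varepsilon+o(1)}$, not depending on $u$, such that with probability $1-O(1/M)$ all popular vectors lie in $V$.*

*Proof.* We cluster the columns by a random sample of rows, as in Dudley's packing argument [Dud78].

Add a zero column with index $0$, and put $w_0:=0$ for all $w\in\mathbb F_2^n$. For $j,k\in\{0,\dots,n\}$ let $D_{jk}\subseteq\mathcal A$ be the set of rows in which columns $j$ and $k$ differ modulo $2$. By Heller's bound there are at most $m^4$ different sets $D_{jk}$. Call such a set *light* if it has at most $\mu:=M^{2-2\varepsilon}$ elements.

Put $r:=\lceil5(m/\mu)\ln m\rceil=M^{2\varepsilon+o(1)}$. A set that is not light is missed by $r$ independent random rows with probability at most $m^{-5}$. So we can fix at most $r$ rows that meet every $D_{jk}$ which is not light. Write $j\sim k$ if columns $j$ and $k$ agree modulo $2$ in these rows. Then $j\sim k$ implies that $D_{jk}$ is light. Let
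$$V:=\{w\in\mathbb F_2^n\mid w_j=w_k\text{ whenever }j\sim k\}.$$
By Heller's bound there are at most $r^2$ equivalence classes besides that of $0$. Hence $\dim V\le r^2$.

Suppose that $w\notin V$ is popular, and choose $j\sim k$ with $w_j\ne w_k$. Every $Y$ with $\sigma(Y)=w$ meets $D_{jk}$. Thus some light set contains at least $\tau$ rows of $R(u)$.

Fix a light set $D$ and put $t:=\lceil10/\varepsilon\rceil$. If $|D\cap R(u)|\ge\tau$, then $D\cap R(u)$ contains at least $(\tau-2^t)^t\ge(\tau/2)^t$ linearly independent ordered $t$-tuples, because its rows are distinct modulo $2$. By Lemma 2.1 (i) the expected number of such tuples is at most $(2\mu/M)^t$. Markov's inequality gives
$$\Pr[|D\cap R(u)|\ge\tau]\le(4M^{-\varepsilon})^t=O(M^{-10}).$$
There are at most $M^{8+o(1)}$ light sets, and the lemma follows. ∎

LEMMA 5.4. *With probability $1-O(M^{-1/2})$ no vector is popular.*

*Proof.* Consider the vectors in $V$ that are sums of at most $K$ rows, and choose a basis of their span among them. Represent each basis vector by at most $K$ rows, and let $B$ be a maximal independent subset of the rows used. Then $B$ does not depend on $u$, we have $|B|\le K\dim V\le M^{4\varepsilon+o(1)}$, and every popular vector in $V$ lies in $\langle B\rangle$.

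So if $V$ contains a popular vector, then $u\in\mathcal E(B,K)$. As $K=O(\log M)$, we have $K^{\log_2K}=M^{o(1)}$. By Lemma 5.2 this event has probability at most $M^{4\varepsilon c_0-1+o(1)}=M^{-3/5+o(1)}$. Together with Lemma 5.3 this proves the claim. ∎

*Proof.* [of Theorem 1.3 (ii)] The events $a\in R(u)$, $a\in\mathcal A$, are pairwise independent and have probability $2/M$. By Chebyshev's inequality, $|R(u)|\le3m/M$ holds with probability at least $1-2M/m$. Fix a $u$ that satisfies this bound and has no popular vector.

Let $I:=\{i\in[M]\mid|X_i|\le K\}$. As the $X_i$ partition $R(u)$, we have $|I|\ge M/2$. For $w\ne0$ let $t(w)$ be the number of $i\in I$ with $w\in\langle X_i\rangle$. Since $w$ is not popular, $t(w)<\tau$. Moreover, $\sum_{w\ne0}t(w)\le2^K|I|$. Consider
$$N(s):=\sum_{i\in I}\ \sum_{w\in\langle X_i\rangle}(-1)^{w\cdot s}=|I|+\sum_{w\ne0}t(w)(-1)^{w\cdot s}.$$
The inner sum for $i$ vanishes unless $a\cdot s$ is even for all $a\in X_i$. So $N(s)\ne0$ implies the parity condition of Lemma 4.1.

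For uniform $s$, the variable $N(s)$ has mean $|I|$ and variance $\sum_{w\ne0}t(w)^2\le\tau2^K|I|$. Hence
$$\Pr[N(s)=0]\le\frac{\tau2^K}{|I|}\le2M^{-\varepsilon/2}.$$
Altogether, $\operatorname{lindisc}(A,p)\le1-\frac1{2M}$ holds with probability $1-O(M^{-\varepsilon/2})$. As $M=\Theta(\sqrt{m/\ln m})$, this is the claim for large $m$. The remaining $m$ are covered by enlarging $C$. ∎

## 6 The Exact Bound and a Characterization

For the bound in terms of $n$ we round $p$ to the heaviest vertex in a convex combination. This idea comes from the worst-case argument of Bohman and Holzman [BH05]. Fixing the simplices in advance lets us compute the distribution of the weights and find the extremal matrices.

*Proof.* [of Theorem 1.4] The full-dimensional polytopes $Q(x)$ cover the cube and have disjoint interiors. Triangulate each of them without adding vertices. Let $\Delta$ be one of the resulting $n$-simplices, with vertices $z_0,\dots,z_n\in\{0,1\}^n$. We regard its barycentric coordinates $\lambda_0,\dots,\lambda_n$ as affine functions on $\mathbb R^n$.

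Each $a\in\mathcal A$ takes exactly two values on the vertices of $\Delta$, and these are consecutive integers $j,j+1$. Hence
$$a\cdot x=j+\sum_{i\in I(a,\Delta)}\lambda_i(x)\qquad\text{for all }x\in\mathbb R^n,\tag{6.4}$$
where $I(a,\Delta)$ is a non-empty proper subset of $\{0,\dots,n\}$. Given $i$, let $S$ be whichever of $I(a,\Delta)$ and its complement contains $i$. For $p\in\Delta$ we obtain
$$|a\cdot(p-z_i)|=1-\sum_{k\in S}\lambda_k(p)\le1-\lambda_i(p).\tag{6.5}$$
Therefore
$$\operatorname{lindisc}(A,p)\le1-\max_i\lambda_i(p).\tag{6.6}$$

Given $p\in\Delta$, the vector $\lambda(p)$ is uniform in the standard simplex. So $\max_i\lambda_i(p)$ is distributed as $L_n$. It is well known that $\mathbb EL_n=H_{n+1}/(n+1)$. Indeed, $n+1$ independent standard exponential variables, divided by their sum, are uniform in the simplex and independent of the sum, and their maximum has mean $H_{n+1}$. This proves both inequalities.

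We turn to the case of equality. Say that $a$ *isolates* the pair $(\Delta,i)$ if $I(a,\Delta)$ is $\{i\}$ or its complement. Give this pair the weight $\operatorname{vol}(\Delta)$. The total weight of all pairs is $n+1$.

We claim that each $a\in\mathcal A$ isolates pairs of total weight exactly $2/n$. For small $t>0$ we have $\Pr[\{a\cdot p\}<t]=t$. By (6.4), the same probability conditioned on $p\in\Delta$ is $nt+O(t^2)$ if $|I(a,\Delta)|=1$, and $O(t^2)$ otherwise. Letting $t\to0$, we see that the simplices with $|I(a,\Delta)|=1$ have total volume $1/n$. The same argument for $-a$ handles the complements, and the claim follows.

If $a$ isolates $(\Delta,i)$, then $\pm a$ is the linear part of $\lambda_i$. So different rows of $\mathcal A$ isolate different pairs. Hence $2|\mathcal A|/n\le n+1$, which is Heller's bound again. Moreover, $|\mathcal A|=\binom{n+1}2$ holds if and only if every pair is isolated.

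Suppose that every pair is isolated, and let $p\in\Delta$ and $z\in\{0,1\}^n$. By (6.4) the numbers $\lambda_i(z)$ are integers. They sum to one, so $\lambda_i(z)\ge1$ for some $i$. The row isolating $(\Delta,i)$ has error $|\lambda_i(z)-\lambda_i(p)|\ge1-\lambda_i(p)$. Thus (6.6) is an equality for all $p$.

Suppose instead that $(\Delta,i)$ is not isolated. Then $|S|\ge2$ in (6.5) for every row. So (6.6) is strict at all interior points of $\Delta$ at which $\lambda_i$ is the largest coordinate. These points form a set of positive volume, and the bound on the expectation is strict. ∎

*Proof.* [of Corollary 1.1] Put $\beta:=\max\{\ln n/n,\sqrt{\ln m/m}\}$. Recall that $0\le\operatorname{lindisc}(A,p)\le1$. The lower bound $\Omega(\beta)$ follows from Theorems 1.4 and 1.3 (ii), with Theorem 1.3 (i) covering bounded $m$.

For the upper bound let $d:=C'\beta$, where $C':=\max\{C,2\}$ and $C$ is the constant of Theorem 1.2. If $d>\frac16$, there is nothing to prove. Otherwise apply Theorem 1.2 with $k:=\ln(1/d)\le\min\{\ln n,\ln m\}$. The graph has at most $C\ln n/d\le n$ vertices and at most $C\ln m/d^2\le m$ edges. Pad its incidence matrix with zeros to size $m\times n$. Then
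$$1-\mathbb E\operatorname{lindisc}(A,p)\le d+e^{-k}=2d.\qquad∎$$
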